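# Decentralized Contextual Bandits with Private Node-Specific Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits on a network of $N$ nodes whose reward parameters have a shared part and a node-specific part. Deng and Jia (2025) propose to reduce the cost of learning the shared part from order $N$ to order $\sqrt N$ by exchanging summaries of the shared features only. We determine how far this is possible if the messages must in fact conceal the node-specific parameters, in the sense of $(\varepsilon,\delta)$-indistinguishability. For Gaussian shared features we prove a minimax lower bound. We match it up to logarithmic factors whenever $\delta>0$ or $N\varepsilon^2$ is at most the shared dimension. Under perfect concealment the network exponent is $2/3$ at best, and over long horizons communication brings no gain. The cause is a single hidden bit per node, which says whether an arm is worth pulling there.

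## 1. Introduction

A platform that sets prices in many cities faces demand with common and local drivers. Deng and Jia (2025) model this by giving each arm a shared parameter of dimension $d_c$ and a node-specific parameter of dimension $d_s$. Isolated nodes pay about $N\sqrt{d_cT}$ to learn the shared part over $T$ rounds. For their algorithm NetLinUCB, Deng and Jia state a shared cost of order $\sqrt{d_cNT}$, up to logarithms and a context-diversity constant. Their nodes exchange summaries of the shared features, and they list privacy among the benefits without claiming a formal guarantee.

Such a summary can still reveal local information. A city in which a price is unprofitable rarely tries it, and so has little to report about it. The precision of a report therefore depends on the local parameter. In NetLinUCB this dependence is explicit, because the network weights are built from arm-selection counts.

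We ask whether a better algorithm could keep the $\sqrt N$ rate and remove this dependence. We show that in general none can, and we find the resulting price.

### 1.1. Related Work

**Private Federated Bandits.** Dubey and Pentland (2020) and Zhou and Chowdhury (2023) protect individual observations. The closest work is Huang et al. (2023), who protect a client's whole data stream in a model without node-specific parameters. For pure local privacy they prove the lower bound $\Omega(\min\{N,\sqrt N/\varepsilon\}\sqrt{d_cT})$, and their algorithm uses a trusted server. We protect only the local parameter. Even so, our long-horizon lower bound is larger by a factor of up to $\sqrt{d_c}$, ignoring logarithms, and it covers $\delta>0$.

**Privacy of Parameters.** Our definition is an instance of Pufferfish privacy (Kifer and Machanavajjhala 2014) and distribution privacy (Kawamoto and Murakami 2019). Using the randomness of the data as a mask goes back to Bhaskar et al. (2011). We know of no earlier regret characterization under such a constraint.

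**Shared Exploration.** Raghavan et al. (2018), Jung et al. (2020), and Baek and Farias (2021) ask who bears the cost of exploration. In our setting a node may have to explore in order to look like other nodes.

We borrow several tools. The lower bound uses the product structure of communication protocols (Bar-Yossef et al. 2004, Braverman et al. 2016) and an $\varepsilon^2$ contraction in the spirit of Duchi et al. (2018). The algorithm uses elimination (Auer 2002, Chu et al. 2011), partial regression (Frisch and Waugh 1933), Gaussian thinning (Neufeld et al. 2024), and shrinking confidence balls (Biswas et al. 2020).

### 1.2. Our Contributions

Define
$$
n_\star=\min\Big\{N,\frac{\sqrt{d_cN}}{\varepsilon}\Big\},\qquad
\Psi=\min\Big\{n_\star\sqrt{d_cT},\ \sqrt{\frac{n_\star d_cT}{\delta}},\ \big(n_\star^2d_cT^2\big)^{1/3}\Big\},
\tag{1}
$$
with $1/0=\infty$. For a fixed number of arms, and whenever $\delta>0$ or $n_\star=N$, we show that the minimax regret is
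$$
\tilde\Theta\big(N\sqrt{d_sT}+\sqrt{d_cNT}+\Psi\big).
$$

- **Lower bound.** Theorem 1 holds for every interactive protocol, with no limit on message size. A group of about $n_\star$ nodes that need an arm cannot pool their data while staying hidden.
- **Matching algorithm.** In Theorem 2, groups larger than $n_\star$ by a polylogarithmic factor learn at the unconstrained rate. Smaller groups have three options, which give the three terms of $\Psi$. They can learn alone, rely on a $\delta$ fraction who disclose their data, or have the whole network pay for exploration.

### 1.3. Structure of the Paper

Section 2 gives the model and Section 3 the algorithm. Section 4 states and compares the guarantees, and Section 5 concludes. Appendices A and B contain the complete proofs, which use no result of Deng and Jia (2025).

## 2. Problem Formulation

There are $N$ nodes, $K\ge2$ arms, and $T$ synchronous rounds. In round $t$, node $i$ sees $x_{i,t}=(x_{i,c,t},x_{i,s,t})\in\mathbb R^d$, where $d=d_c+d_s$ and $d_c,d_s\ge1$. It pulls an arm $k=a_{i,t}$ and receives $\langle\theta_i^k,x_{i,t}\rangle$ plus independent $\mathcal N(0,1)$ noise. The parameter $\theta_i^k=(\theta_c^k,\theta_{i,s}^k)$ is unknown.

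**Assumption 1.** We have $\|\theta_i^k\|\le1$ and $T\ge d^2$. Shared contexts have law $\mathcal N(0,I_{d_c})$. Local contexts at node $i$ have an arbitrary unknown law $\nu_i$ on the unit ball. All these vectors are independent.

Nodes communicate through a public board. Between rounds they take turns posting finitely many messages. A node's actions and messages may depend on its own history, its private randomness, and the board. We write $\Pi$ for the final contents of the board.

**Definition 1 (Cumulative Regret).** The regret is $R(T)=\sum_iR_i$, where
$$R_i=\mathbb E\sum_{t=1}^T\Big[\max_k\langle\theta_i^k,x_{i,t}\rangle-\langle\theta_i^{a_{i,t}},x_{i,t}\rangle\Big].$$

**Definition 2 (Concealment).** Let $\varepsilon,\delta\in[0,1]$. An algorithm is *$(\varepsilon,\delta)$-concealing* if
$$\mathbb P_\theta(\Pi\in B)\le e^\varepsilon\,\mathbb P_{\theta'}(\Pi\in B)+\delta$$
for all context laws, all events $B$, and all $\theta,\theta'$ that differ only in the node-specific parameters of one node.

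**Remark 1.** When $\varepsilon=\delta=0$, the law of the messages does not depend on the node-specific parameters at all. When $\delta=1$ there is no constraint. The model has no trusted server or secure aggregation.

## 3. Online Algorithm

Our algorithm, NetMask, assumes that $n_\star=N$ or $\delta>0$. For a large constant $C_0=C_0(K)$, let $\Lambda=C_0\log(2NT)$ if $n_\star=N$, and let $\Lambda=C_0\log(2NT/\delta)$ otherwise. Set
$$
J=\lceil\log_2(NT)\rceil+1,\qquad n_{\min}=\lceil100(d+\Lambda)\rceil,\qquad \Gamma=\sqrt{d_c}+\sqrt{2\Lambda},
$$
$$
\pi=\frac{\delta}{8KJ},\qquad \eta=\frac{\varepsilon}{4\sqrt{KJ^3\Lambda}}.
$$

The network maintains a subspace $V\subseteq\mathbb R^{d_c}$ and radii $\rho^k$ meant to satisfy $\operatorname{dist}(\theta_c^k,V)\le\rho^k$. Write $U=V\oplus\mathbb R^{d_s}$, and let $P_U$ be the projection onto $U$. Let $\mu^k$ be the component of $\theta_c^k$ in $V^\perp\subseteq\mathbb R^{d_c}$.

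Node $i$ maintains candidate sets $A_i(x)\subseteq[K]$ and a region $S_i\subseteq\mathbb R^d$ on which it learns alone. Membership in $S_i$ depends only on $P_Ux$, and so does $A_i(x)$ for $x\notin S_i$.

### 3.1. Gaussian Summaries

**Lemma 1.** Suppose a node has $n\ge n_{\min}$ pulls of arm $k$, selected using only the vectors $P_Ux$ and independent coins. There is a test on the contexts whose probability of passing depends only on $n$ and the dimensions, and is at least $1-e^{-\Lambda}$. If it passes, then for any $0<w\le n/(4J)$ the node can compute $J$ vectors in $V^\perp$ that are, given the contexts and actions, independent with law $\mathcal N(\mu^k,I/w)$.

We call these vectors *copies of weight $w$*. Each copy is used at most once.

### 3.2. Public Aggregation

Fix an arm and drop its index. Each node has a weight $w_i\in\{0,1,2,4,\dots\}$ with $w_i\le L$, where $L$ is the current stage length. The routine starts from $\phi=0$ and the current radius $\rho$. To *offer* $(\phi',\rho')$ means to replace $(\phi,\rho)$ by this pair if $\rho'<\rho$. All vectors lie in $V^\perp$.

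**Algorithm 1 (Aggregation).** For each level $w\in\{1,2,4,\dots\}$ with $w\le L$:

1. **Volunteers.** Each node with $w_i=w$ posts a copy with probability $\pi$. If $m'\ge1$ copies appear, offer their mean with radius $\Gamma/\sqrt{m'w}$.
2. **Census.** If $n_\star=N$, go to the next level. Otherwise every node posts $\mathbf 1\{w_i=w\}+\mathcal N(0,\eta^{-2})$. Let $\hat m$ be the sum. If $\hat m<4\Gamma\sqrt N/\eta$, go to the next level.
3. **Masked steps.** Repeat the following $J-1$ times.
   - Set $\sigma=\max\{w^{-1/2},\rho/\eta\}$.
   - Each node with $w_i=w$ posts a fresh copy, minus $\phi$, plus $\mathcal N(0,(\sigma^2-1/w)I)$. Every other node posts $\mathcal N(0,\sigma^2I)$.
   - With $b$ the sum of these posts, offer $(\phi+b/\hat m,\ 2\sigma\Gamma\sqrt N/\hat m)$.

The two kinds of masked post differ in law only by the shift $\mu-\phi$. As the public estimate improves, less noise is needed to hide this shift.

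### 3.3. NetMask

**Algorithm 2 (NetMask).** Start with $V=\{0\}$, $A_i\equiv[K]$, and $S_i=\emptyset$.

*Warm-up.* Every node pulls every arm $n_0=\lceil\Psi/N\rceil+n_{\min}$ times. For each arm it posts one copy of weight $w_0=n_0/(4J)$, or the zero vector if the test fails. Let $V$ be the span of the $K$ network averages, and set every $\rho^k$ to $\min\{1,\Gamma/\sqrt{Nw_0}\}$.

*Epochs.* For $L=1,2,4,\dots$, until the horizon ends:

1. **Collect.** For $L$ rounds, node $i$ plays uniformly from $A_i(x)$. Let $n_i^k$ count its pulls of $k$ at contexts outside $S_i$. If $n_i^k\ge n_{\min}$ and these pulls pass the test, let $w_i^k$ be the largest power of two not exceeding $n_i^k/(4J)$, and form copies. Otherwise set $w_i^k=0$.
2. **Aggregate.** Run Algorithm 1 for every arm, obtaining $(\phi^k,\rho^k)$. Then add $\phi^1,\dots,\phi^K$ to $V$.
3. **Withdraw.** For each $k$ with $w_i^k\rho^k>\sqrt{d_cw_i^k}$, node $i$ adds $\{x\notin S_i:k\in A_i(x)\}$ to $S_i$.
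4. **Eliminate.** Play uniformly from $A_i(x)$ for $L$ more rounds, and update $A_i$ from these rounds as follows.

**Point estimate.** For each arm, the node fits two ridge regressions with unit penalty. One uses the pulls outside $S_i$ with features $z=P_Ux$. The other uses the pulls inside $S_i$ with features $z=x$. At a context $x$, let $\hat f^k(x)$ and $W^k=I+\sum zz^\top$ come from the regression for the region containing $x$.

**Confidence radius.** Put
$$s^k(x)=3\sqrt\Lambda\,\big(\|z\|_{(W^k)^{-1}}+\rho^k\mathbf 1\{x\notin S_i\}\big).$$
An arm $k\in A_i(x)$ is kept if $\hat f^k(x)+s^k(x)\ge\max_{l\in A_i(x)}[\hat f^l(x)-s^l(x)]$.

Since $U$ only grows, these updates preserve the stated dependence on $P_Ux$.

## 4. Theoretical Performance Guarantee

### 4.1. Regret Lower Bound

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. For all $K\ge2$, $T\ge d^2$, and $\varepsilon,\delta\in[0,1]$, every $(\varepsilon,\delta)$-concealing algorithm has an instance satisfying Assumption 1 on which
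$$
R(T)\ge c_0\Big(N\sqrt{d_sT}+\sqrt{d_cNT}+\frac{\Psi}{\log(3NT)}\Big).
$$

*Proof sketch.* Arm 1 carries a local surcharge at all nodes except a random fraction $\alpha\asymp n_\star/N$. Surcharged nodes must pay for what they learn about this arm. The other nodes learn about it for free, but their messages must resemble those of surcharged nodes. Apart from events of probability $\delta$, they add only $O(N\alpha^2\varepsilon^2)$ nats to the board. Learning the shared parameter requires order $d_c$ nats. Appendix A gives the proof.

### 4.2. Regret Analysis for NetMask

**Theorem 2.** Suppose $n_\star=N$ or $\delta>0$. Under Assumption 1, NetMask is $(\varepsilon,\delta)$-concealing and
$$
R(T)\le C_K\Lambda^{C}\big(N\sqrt{d_sT}+\sqrt{d_cNT}+\Psi\big).
$$
Here $C$ is absolute and $C_K$ depends only on $K$. Each node posts $O(KJ^3)$ vectors of dimension at most $d_c$ in total.

*Proof sketch.* At a level with many more than $n_\star$ nodes, each masked step halves the radius until it reaches the statistical limit. A smaller level is served by the best of withdrawal, volunteers, and the warm-up. Concealment follows by comparing a node with one that posts pure noise. Appendix B gives the proof.

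### 4.3. Comparisons and Insights

Table 1 lists the cost of the shared parameter, up to logarithms. The minimax regret is this cost plus $N\sqrt{d_sT}$.

**Table 1.** Cost of learning the shared parameter.

| Constraint | Shared cost |
|---|---|
| None | $\sqrt{d_cNT}$ |
| $\varepsilon=\delta=0$ | $\min\{N\sqrt{d_cT},\ d_c^{1/3}(NT)^{2/3}\}$ |
| $N\varepsilon^2\le d_c$, any $\delta$ | $\min\{N\sqrt{d_cT},\ \sqrt{d_cNT/\delta},\ d_c^{1/3}(NT)^{2/3}\}$ |
| $N\varepsilon^2>d_c$, $0<\delta\le1/N$ | $\min\{d_c\sqrt{NT}/\varepsilon,\ N^{1/3}(d_cT/\varepsilon)^{2/3}\}$ |

The term $\sqrt{d_cNT}$ dominates the local cost only when $N\le d_c/d_s$. Throughout this range, $\varepsilon=1$ is no better than $\varepsilon=0$. For long horizons, coming within a factor $F\ll\sqrt N$ of the unconstrained rate then requires $\delta=\tilde\Omega(F^{-2})$.

For example, take $d_s=1$, $d_c=N\ge3$, and $T\ge N^3$. The unconstrained minimax regret is $\tilde\Theta(N\sqrt T)$. With $\varepsilon=1$ and $\delta=1/N$ it is $\tilde\Theta(N^{3/2}\sqrt T)$, which is the regret of isolated nodes.

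## 5. Conclusion

The $\sqrt N$ benefit of shared structure depends on nodes revealing which arms matter to them. Equation (1) gives the cost of withholding this information. Our upper bound does not cover $\delta=0$ with $N\varepsilon^2>d_c$. It also relies on Gaussian shared features that are independent of the local ones. These cases, and the sharp dependence on $K$, remain open.

## Appendix A. Supporting Results for the Lower Bound

Let $\xi$ be uniform on $\{\pm\Delta/\sqrt p\}^p$. Let $v\in\mathbb R^p$ have independent standard Gaussian or uniform $\pm1$ coordinates. For fixed $\xi$, the variable $Z=\langle\xi,v\rangle/\Delta$ is symmetric and satisfies
$$\mathbb EZ^2=1,\qquad \mathbb EZ^4\le3,\qquad \mathbb Ee^{sZ}\le e^{s^2/2}.$$
Consequently $\mathbb E|Z|\ge1/2$. Also, $\mathbb Ee^{\Delta^2Z^2}\le(1-2\Delta^2)^{-1/2}\le e^{2\Delta^2}$ when $\Delta\le1/2$.

**Lemma 2 (Information and regret).** Suppose $I(\xi;H)\le p/32$ and $v$ is independent of $(\xi,H)$. Let $A\in\{0,1\}$ depend on $H$, $v$, and independent coins. Then
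$$\mathbb E\big[\langle\xi,v\rangle_+-A\langle\xi,v\rangle\big]\ge\Delta/8.$$

*Proof.* Let $\bar\xi=\mathbb E[\xi\mid H]$. Pinsker's inequality gives $\mathbb E\bar\xi_j^2\le2(\Delta^2/p)I(\xi_j;H)$. The coordinates of $\xi$ are independent, so $\sum_jI(\xi_j;H)\le I(\xi;H)$. Hence $\mathbb E\|\bar\xi\|\le\Delta/4$, and
$$\mathbb E[A\langle\xi,v\rangle]=\mathbb E[A\langle\bar\xi,v\rangle]\le\mathbb E\langle\bar\xi,v\rangle_+\le\Delta/8.$$
Finally, $\mathbb E\langle\xi,v\rangle_+\ge\Delta/4$. ∎

An *environment* $e_j$ specifies how node $j$'s contexts and rewards are generated. It may involve a hidden type, drawn at the start independently of the other nodes. An algorithm can be run on any profile $e=(e_j)_j$, even one without a common shared parameter. Let $D_i$ be node $i$'s private history.

**Lemma 3 (Additivity).** Suppose $e_i$ and $e_i'$ have no hidden type and differ only in their mean rewards, by $g_t$ at the pull in round $t$. Let $e^{(j)}$ be $e$ with $e_j$ replaced by $e_j'$. Then
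$$
\mathrm{KL}\big(\mathbb P_e^{\Pi,D_i}\,\|\,\mathbb P_{e'}^{\Pi,D_i}\big)
=\frac12\mathbb E_e\sum_tg_t^2+\sum_{j\ne i}\mathrm{KL}\big(\mathbb P_e^\Pi\,\|\,\mathbb P_{e^{(j)}}^\Pi\big).
$$

*Proof.* Every step of the protocol involves only the board and one private history. By induction, the private histories are independent given the current board, and the conditional law of node $j$'s history depends only on $e_j$ and the board.

Thus, given the board and node $i$'s past, the next message of $j\ne i$ is drawn from a kernel determined by $e_j$ and the board. Apply the chain rule to the left side. Node $i$ contributes only through its rewards, which gives the first term. Node $j$ contributes the divergences between its kernels under $e_j$ and $e'_j$, averaged under $\mathbb P_e$. By the chain rule again, these sum to $\mathrm{KL}(\mathbb P_e^\Pi\|\mathbb P_{e^{(j)}}^\Pi)$. ∎

The next lemma shows that a concealed type of frequency $\alpha$ contributes $\alpha^2\varepsilon^2$, where convexity alone would give $\alpha\varepsilon^2$. Write $D_2(P\|Q)=\log\mathbb E_Q(dP/dQ)^2$.

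**Lemma 4 (Dilution).** Let $\varepsilon\le1$, $0<\delta\le1$, and $0<\alpha\le1/2$. Suppose $P_0,P_1$ satisfy the inequality of Definition 2 in both directions. For any probability measures $Q_0,Q_1$,
$$
\begin{aligned}
&\mathrm{KL}\big((1-\alpha)P_0+\alpha P_1\,\|\,(1-\alpha\delta)Q_0+\alpha\delta Q_1\big)\\
&\qquad\le8\alpha^2\varepsilon^2+4\,\mathrm{KL}(P_0\|Q_0)+\alpha\delta\big(D_2(P_1\|Q_1)+2\log(1/\delta)+5\big).
\end{aligned}
$$

*Proof.* Assume the right side is finite, and work with densities. Split $p_1=p'+p''$, where $p'=\min\{p_1,e^\varepsilon p_0\}$. Then $\delta'=\int p''\le\delta$. Write $(1-\alpha)p_0+\alpha p'=(1+h)p_0$, where $h=\alpha(p'/p_0-1)\in[-1/2,1]$. By the log-sum inequality, the divergence is at most
$$
\int(1+h)p_0\log\frac{(1+h)p_0}{(1-\alpha\delta)q_0}+\alpha\int p''\log\frac{p''}{\delta q_1}.
\tag{2}
$$

By Jensen's inequality and $p''\le p_1$, the second term is at most
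$$
\alpha\delta'\log\frac{e^{D_2(P_1\|Q_1)}}{\delta\delta'}\le\alpha\delta\big(D_2(P_1\|Q_1)+2\log(1/\delta)+1\big).
$$

For the first term, put $t=p'/p_0\in[0,e^\varepsilon]$. Then $(t-1)^2\le4\varepsilon^2+2(e^{-\varepsilon}-t)_+$. Since $\int(e^{-\varepsilon}p_0-p_1)_+\le\delta$, we obtain
$$\int p_0h^2\le\alpha^2(4\varepsilon^2+2\delta).$$

Let $\ell=\log(p_0/q_0)$. For $|h|\le1$ we have
$$(1+h)\log(1+h)\le h+h^2,\qquad h\ell\le h^2+\min\{\ell^2,|\ell|\}\le h^2+3(\ell-1+e^{-\ell}).$$
Moreover $\int p_0h\le0$, $\int p_0e^{-\ell}\le1$, and $-\log(1-\alpha\delta)\le2\alpha\delta$. The first term of (2) is therefore at most $2\int p_0h^2+4\,\mathrm{KL}(P_0\|Q_0)+2\alpha\delta$. Adding the two bounds proves the claim. ∎

**Proof of Theorem 1.** Let $R$ be the supremum of $R(T)$ over all instances. In every instance below, arms $2,\dots,K$ have parameter zero.

**Step 1: The unconstrained terms.** This step is standard. Let $\theta_c^1=\xi$ with $p=d_c$ and $\Delta^2=d_c/(16NT)$, and set the local parameters to zero. Comparing with $\xi=0$ shows that the entire history has at most $NT\Delta^2/2=p/32$ nats of information about $\xi$. Lemma 2 gives $R\ge\sqrt{d_cNT}/32$.

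Next set $\theta_c^1=0$, and let $x_s=v/\sqrt{d_s}$ for a random sign vector $v$. Take $\theta_{i,s}^1=\sqrt{d_s}\,\xi_i$ with independent $\xi_i$, $p=d_s$, and $\Delta^2=d_s/(16T)$. This is admissible because $T\ge d^2$. Given the other parameters, the history has at most $T\Delta^2/2=p/32$ nats about $\xi_i$. Hence $R\ge N\sqrt{d_sT}/32$.

**Step 2: The hidden group.** We may assume $\delta\ge1/N$, since raising $\delta$ to $1/N$ weakens the constraint and leaves $\Psi$ unchanged. Put
$$a=\frac1{320},\qquad \lambda=4\log(3NT),\qquad \alpha=\frac{an_\star}N,\qquad \Delta=\frac{a\Psi}{n_\star T}.$$
Let the local context be a fixed unit vector, and write $v$ for the shared context. Draw $\xi$ with $p=d_c$, and draw independent types $\tau_j\sim\mathrm{Bernoulli}(\alpha)$. At node $j$, arm 1 has mean reward
$$\langle\xi,v\rangle-(1-\tau_j)/2.$$
Changing $\tau_j$ changes only a node-specific parameter.

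Suppose, for a contradiction, that $R<a^2\Psi/(32\lambda)$. Step 1 then gives $\Psi\ge\lambda n_\star\sqrt T$. Comparing this with the first two terms of $\Psi$ yields
$$\lambda^2\le d_c,\qquad n_\star\delta\lambda^2\le d_c.\tag{3}$$
The definitions in (1), together with $\lambda R\le\Psi$, give
$$\max\{\Delta^2T,\ n_\star\delta\Delta^2T,\ \Delta^2\lambda R,\ N\alpha^2\varepsilon^2\}\le a^2d_c.\tag{4}$$
In particular, $\Delta^2\lambda\le a^2d_c^{3/2}/T\le1/16$.

**Step 3: One node's contribution.** Fix a node $i$, condition on $\tau_i=1$, and fix $\xi$. For $j\ne i$ and $b\in\{0,1\}$, let $P_b$ be the law of $\Pi$ given $\tau_j=b$, averaged over the remaining types. Averaging preserves Definition 2, so $P_0,P_1$ satisfy the hypothesis of Lemma 4. Define $Q_b$ in the same way, except that node $j$'s rewards are generated with $\xi=0$.

A type-0 node loses at least $1/4$ by pulling arm 1 when $Z^2\le\lambda$. By Cauchy–Schwarz, $\mathbb E[Z^2\mathbf 1\{Z^2>\lambda\}]\le\sqrt6\,e^{-\lambda/4}\le1/(NT)$. Data processing and the chain rule give
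$$
\mathrm{KL}(P_0\|Q_0)\le\frac{\Delta^2}2\,\mathbb E\Big[\sum_tZ_{j,t}^2\mathbf 1\{a_{j,t}=1\}\,\Big|\,\tau_j=0\Big]
\le\Delta^2\Big(2\lambda\,\mathbb E[R_j\mid\tau_j=0]+\frac1N\Big).
$$
The total regret is at most $R$ for every type vector, and $\mathbb P(\tau_j=0)\ge1/2$. Hence $\sum_{j\ne i}\mathbb E[R_j\mid\tau_j=0]\le2R$.

For type 1, the likelihood ratio of each round has conditional second moment at most $\mathbb Ee^{\Delta^2Z^2}$. Data processing gives $D_2(P_1\|Q_1)\le2\Delta^2T$.

**Step 4: Total information.** Choose a reference profile in which all rewards are generated with $\xi=0$. In it, node $i$ has type 1 and the other types are $\mathrm{Bernoulli}(\alpha\delta)$. Mutual information is at most the average divergence from any fixed reference law. Lemmas 3 and 4, followed by (3) and (4), give
$$
\begin{aligned}
I(\xi;\Pi,D_i\mid\tau_i=1)
&\le\frac{\Delta^2T}2+8N\alpha^2\varepsilon^2+4\Delta^2(4\lambda R+1)+an_\star\delta(2\Delta^2T+2\lambda)\\
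&\le10a\,d_c=\frac{d_c}{32}.
\end{aligned}
$$
By Lemma 2, a type-1 node loses at least $\Delta/8$ per round in expectation. Thus $R\ge\alpha NT\Delta/8=a^2\Psi/8$, a contradiction. So $R\ge a^2\Psi/(32\lambda)$, and together with Step 1 this proves the theorem. ∎

**Remark 2.** The proof also works when the shared context $v$ is a random sign vector. Divide $v$ by $\sqrt{2d_c}$ and the local context by $\sqrt2$, and rescale the parameters accordingly. All contexts and parameters then lie in the unit ball. Theorem 1 therefore also holds under the boundedness assumption of Deng and Jia (2025).

## Appendix B. Supporting Results for NetMask

Here $\lesssim$ hides constants depending on $K$ and fixed powers of $\Lambda$. A statement holds *with high probability* if its conditional failure probability is at most $2e^{-\Lambda}$. We use $O(KNTJ^3)$ such statements. For large $C_0$, their total failure probability $\beta$ is at most $(NT)^{-4}$, and is also at most $\delta/20$ if $n_\star<N$.

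We use two standard facts. A standard Gaussian vector of dimension at most $d_c$ has norm at most $\Gamma$ with high probability. An $r\times s$ standard Gaussian matrix with $r\ge s$ has least singular value at least $\sqrt r-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

**Proof of Lemma 1.** Write the rewards as $y=X_UP_U\theta_i^k+X\mu^k+\text{noise}$, where the rows of $X_U$ and $X$ are the components of the contexts in $U$ and $V^\perp$. Given $X_U$ and the selection, $X$ is a standard Gaussian matrix.

Choose, as a function of $X_U$, an $n\times(n-d)$ matrix $Q$ with orthonormal columns and $Q^\top X_U=0$. Then $\tilde X=Q^\top X$ is standard Gaussian, and $Q^\top y=\tilde X\mu^k+\mathcal N(0,I)$. The test is $\tilde X^\top\tilde X\succeq(n/4)I$. It passes with the stated probability because $\sqrt{n-d}-\sqrt d-\sqrt{2\Lambda}\ge\sqrt n/2$.

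If it passes, the least-squares estimate is conditionally Gaussian with mean $\mu^k$ and a known covariance at most $4I/n$. Add Gaussian noise to obtain $g\sim\mathcal N(\mu^k,I/(Jw))$. Draw independent $h_1,\dots,h_J\sim\mathcal N(0,I/w)$ with mean $\bar h$. The vectors $g+h_j-\bar h$ are jointly Gaussian and uncorrelated, and each has the required law. ∎

**Proposition 1 (Aggregation).** Outside the failure event, $\|\phi-\mu\|\le\rho$ throughout Algorithm 1, and $\operatorname{dist}(\theta_c^k,V)\le\rho^k$ after each update of $V$. For each epoch and arm, the quantities $u_i^k=\min\{w_i^k\rho^k,\sqrt{d_cw_i^k}\}$, evaluated after aggregation, satisfy
$$
\sqrt{T/L}\,\sum_iu_i^k\lesssim\sqrt{d_cNT}+\Psi.
\tag{5}
$$

*Proof.* **Validity.** The warm-up averages and the volunteers' means are Gaussian, so their radii are valid with high probability. Consider a level $w$ containing $m$ nodes. With high probability, $|\hat m-m|\le\Gamma\sqrt N/\eta$. In a masked step, $b=m(\mu-\phi)+\sigma\sqrt N\,G$ with $G$ standard Gaussian. If the current radius is valid, then with high probability
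$$
\Big\|\phi+\frac b{\hat m}-\mu\Big\|\le\frac{\rho\,|m-\hat m|+\sigma\Gamma\sqrt N}{\hat m}\le\frac{2\sigma\Gamma\sqrt N}{\hat m}.
$$
Validity follows by induction, since $\operatorname{dist}(\theta_c^k,V+\operatorname{span}\phi^k)\le\|\mu^k-\phi^k\|$.

To prove (5), we bound each of the at most $J$ levels separately. We use that radii never increase and that $w\le L\le T$.

**Large levels.** Suppose $n_\star<N$ and $m\ge5\Gamma\sqrt N/\eta$. Then $\hat m\ge4m/5$ and the masked steps are run. Each leaves a radius of at most $\max\{\rho/2,\ 2\Gamma\sqrt{N/w}/\hat m\}$. Since $2^{1-J}\le1/(NT)$, the final radius is $\lesssim\sqrt{d_cN/w}/m$. The level contributes at most $\sqrt{T/L}\,mw\rho\lesssim\sqrt{d_cNT}$.

**Small levels.** Otherwise $m\lesssim n_\star$. We bound the contribution in three ways.

1. From $u_i^k\le\sqrt{d_cw}$, it is at most $m\sqrt{d_cT}\lesssim n_\star\sqrt{d_cT}$.
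2. Let $\delta>0$. If $\pi m\ge8\Lambda$, then at least $\pi m/2$ nodes volunteer with high probability. In that case $\rho\lesssim\sqrt{d_c/(\delta mw)}$, and the contribution is $\lesssim\sqrt{md_cT/\delta}$. If $\pi m<8\Lambda$, then $m\lesssim\sqrt{m/\delta}$, and item 1 gives the same bound.
3. The warm-up ensures $\rho\lesssim\sqrt{d_c/\Psi}$, so the contribution is $\lesssim n_\star T\sqrt{d_c/\Psi}$. This equals $\Psi$ when the third term attains the minimum in (1).

Whichever term attains that minimum, the contribution is $\lesssim\Psi$. ∎

**Proof of Theorem 2.** The message count follows from the algorithm, since there are at most $J$ epochs and $J$ levels.

**Confidence intervals.** Fix a node, an epoch, an arm, and the context $x$ of a later round. Condition on the history before the elimination stage.

Outside $S_i$, the selected pulls depend on the contexts only through $P_Ux$. Given these projections, the omitted term $\langle\mu^k,x_c\rangle$ is independent Gaussian noise of variance at most $(\rho^k)^2\le1$. Hence $\hat f^k(x)-\langle\theta_i^k,x\rangle$ is conditionally Gaussian. Its mean is at most $\|z\|_{(W^k)^{-1}}$ in absolute value, and its variance is at most $2\|z\|^2_{(W^k)^{-1}}+(\rho^k)^2$. Inside $S_i$, the same bounds hold without the $\rho^k$ term after conditioning on all contexts.

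The error is thus at most $s^k(x)$ with high probability. Outside the failure event, an optimal arm for each realized context therefore survives all earlier eliminations. Any surviving arm has gap at most $2\sum_{k\in A_i(x)}s^k(x)$, where $A_i$ is the set before the latest elimination. With high probability, all gaps at $x$ are also $O(\sqrt\Lambda)$. So the loss at $x$ in the next epoch is
$$
\lesssim\sum_{k\in A_i(x)}\Big(\min\{1,\|z\|_{(W^k)^{-1}}\}+\rho^k\mathbf 1\{x\notin S_i\}\Big).
\tag{6}
$$

**Expected radii.** Consider one regression, of dimension $D$. Let $\zeta_t$ be the feature vector of round $t$ if that round enters the regression, and zero otherwise. Add an independent copy $\zeta_{L+1}$. These $L+1$ vectors are conditionally i.i.d., and their leverages with respect to $I+\sum_{t\le L+1}\zeta_t\zeta_t^\top$ sum to at most $D$.

The last leverage equals $h/(1+h)$, where $h=\|\zeta_{L+1}\|^2_{(W^k)^{-1}}$. Hence $\mathbb E\min\{1,h\}\le2D/L$. Each candidate arm is pulled with probability at least $1/K$. Outside $S_i$ we have $D\le d_s+K(J+1)\lesssim d_s$, and inside $S_i$ we have $D=d$.

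Apply Cauchy–Schwarz to (6). The expected regret of node $i$ over the next epoch, which has at most $4L$ rounds, is
$$
\lesssim\mathbb E\Big[\sqrt{d_sL}+\sqrt{d_cL\,\mathbb P_x(S_i)}+\sum_{k\text{ not withdrawn}}Lq_i^k\rho^k\Big].
\tag{7}
$$
Here $q_i^k=\mathbb P_x(x\notin S_i,\ k\in A_i(x))$ is evaluated at the start of the current epoch. The sum omits the arms that triggered withdrawal in that epoch, because they are no longer candidates outside $S_i$.

**Summation.** A Chernoff bound gives $Lq_i^k\le K(2n_i^k+8\Lambda)$ with high probability. Thus $Lq_i^k\lesssim w_i^k$ if $w_i^k>0$, and $Lq_i^k\lesssim d$ otherwise.

An arm that is not withdrawn has $w_i^k\rho^k=u_i^k$, so $Lq_i^k\rho^k\lesssim u_i^k+d$. An arm withdrawn in an epoch of stage length $L'$ has $\sqrt{d_cw_i^k}=u_i^k$ and adds mass at most $q_i^k$ to $S_i$. By subadditivity of the square root, it adds $\lesssim\sqrt{T/L'}\,u_i^k$ to the middle term of (7) in that epoch and each later one.

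The warm-up and the first epoch cost $\lesssim\Psi+Nd$. The failure event adds $\lesssim1$, by Cauchy–Schwarz and $\beta\le(NT)^{-4}$. Summing over the at most $J$ epochs and applying (5), we obtain
$$R(T)\lesssim Nd+N\sqrt{d_sT}+\sqrt{d_cNT}+\Psi.$$
Since $d\le\sqrt T$, this is the stated bound.

**Concealment.** Fix node $i$. Let $P^0$ be the process in which node $i$ makes its usual warm-up posts, never volunteers, and gives all its census and masked posts mean zero. By Lemma 1, the law of $\Pi$ under $P^0$ does not depend on node $i$'s local parameters.

In the real process, node $i$ ever volunteers with probability at most $KJ\pi=\delta/8$. If $n_\star=N$, there are no census or masked posts. The law of $\Pi$ is then within total variation distance $\delta/8$ of its law under $P^0$. This proves the claim in that case, including $\delta=0$.

Now suppose $n_\star<N$. The rewards of a collection stage enter the algorithm only through the copies, and each copy is used at most once. We may therefore generate each post from its Gaussian law at the moment it is sent.

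Let $\tilde P_\theta$ be the process in which node $i$ never volunteers, and gives a masked post mean zero whenever $\|\mu-\phi\|>\rho$. By coupling and Proposition 1, it is within total variation distance $\delta/8+\beta$ of the real process.

The processes $\tilde P_\theta$ and $P^0$ differ only in the conditional means of at most $KJ^3$ Gaussian posts. Each mean has norm at most $\eta$ times the coordinate standard deviation of its post. Put $\omega=KJ^3\eta^2=\varepsilon^2/(16\Lambda)$. In either direction, the log-likelihood ratio is a drift of at most $\omega/2$ plus a sub-Gaussian martingale with variance proxy $\omega$. It exceeds $\omega/2+\sqrt{2\omega\Lambda}\le\varepsilon/2$ with probability at most $e^{-\Lambda}\le\delta/20$.

Passing from $\mathbb P_\theta$ through $\tilde P_\theta$, $P^0$, and $\tilde P_{\theta'}$ to $\mathbb P_{\theta'}$ gives
$$
\begin{aligned}
\mathbb P_\theta(\Pi\in B)
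&\le e^\varepsilon\,\mathbb P_{\theta'}(\Pi\in B)+(1+e)\Big(\frac\delta8+\frac\delta{20}\Big)+(1+\sqrt e)\frac\delta{20}\\
&\le e^\varepsilon\,\mathbb P_{\theta'}(\Pi\in B)+\delta.\qquad\blacksquare
\end{aligned}
$$
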